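\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\newcommand{\PSM}{\textsc{Pair Stable Marriage}\xspace}
\newcommand{\ISM}{\textsc{Individually Stable Marriage}\xspace}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Stable Marriage with Uniform Multi-Modal Preferences:\\ Hardness with the Widest Possible Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

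\begin{document}
\sloppy
\maketitle

\begin{abstract}
In the multi-modal \textsc{Stable Marriage} model of Chen, Niedermeier, and Skowron, agents rank each other in $\ell$ layers. The preferences are \emph{uniform} if, in each layer, all agents on the same side share one list. We prove that, for uniform preferences and every fixed $\ell\ge 3$, it is NP-hard to distinguish instances with a matching that no pair blocks in more than \emph{one} layer from instances in which every matching is blocked by some pair in at least $\ell-1$ layers. Unless $\mathrm{P}=\mathrm{NP}$, neither end of this gap can be moved outwards. Together with a recent isomorphism test for tournaments, this determines the complexity of $\alpha$-layer pair stability and $\alpha$-layer individual stability under uniform preferences for all fixed $\alpha$ and $\ell$, answering a question of Chen et al. When $\ell$ is part of the input and $\alpha=\ell/2$, we also strengthen their \textsc{Graph Isomorphism}-hardness of individual stability to a tight $2^{\Omega(n\log n)}$ lower bound for $2n$ agents, assuming the Exponential Time Hypothesis.
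\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

The participants of a matching market often agree on the facts and are still torn between criteria. All employers may use the same ranking of graduates by grades and the same ranking by experience, while all graduates use common rankings of employers by salary and by reputation. For a single criterion, a stable matching in the sense of Gale and Shapley~\cite{GS62} is found by sorting: match the best with the best, the second best with the second best, and so on. One may hope that a few such criteria can still be reconciled efficiently, at least approximately. We show that three criteria already make this NP-hard.

We work in the model of Chen, Niedermeier, and Skowron~\cite{CNS18}. There are two sets $U$ and $W$ of $n$ agents each, and there are $\ell$ criteria, called \emph{layers}. Under \emph{uniform} preferences, a layer consists of one ranking of $U$, used by everybody in $W$, and one ranking of $W$, used by everybody in $U$. Consider the following instance with three layers.
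\[
\begin{array}{lccc}
 & \text{Layer }1 & \text{Layer }2 & \text{Layer }3\\[2pt]
\text{ranking of }U\colon & u_1\succ u_2\succ u_3 & u_1\succ u_2\succ u_3 & u_1\succ u_2\succ u_3\\
\text{ranking of }W\colon & w_1\succ w_2\succ w_3 & w_2\succ w_3\succ w_1 & w_3\succ w_1\succ w_2
\end{array}
\]
Whichever partner $u_1$ receives, another agent of $W$ is better in two layers, and this agent blocks both layers together with $u_1$. If we change the second ranking of $U$ to $u_2\succ u_3\succ u_1$, then matching each $u_j$ with $w_j$ leaves no pair that blocks more than one layer.

Chen et al.\ measure such differences by a threshold $\alpha\in\{1,\dots,\ell\}$, in three ways.
\begin{itemize}
\item[--] \emph{$\alpha$-layer global stability} asks for $\alpha$ layers without any blocking pair.
\item[--] \emph{$\alpha$-layer pair stability} asks, for each unmatched pair separately, for $\alpha$ layers that this pair does not block.
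\item[--] \emph{$\alpha$-layer individual stability} asks that each unmatched pair has a member who ranks its own partner above the other member in $\alpha$ layers.
\end{itemize}
All three can always be achieved for $\alpha=1$. Under uniform preferences, global stability is easy for every $\alpha$, because each layer has only one stable matching. This paper is about the other two concepts.

\subsection{Related work}

The closest work is that of Chen et al.~\cite{CNS18}. For individual stability under uniform preferences, they give an $n^{O(\log n)}+O(\ell n^2)$-time algorithm when $\alpha\ge \ell/2+1$, using the tournament isomorphism test of Babai and Luks~\cite{BL83}. They also prove \textsc{Graph Isomorphism}-hardness when $\alpha=\ell/2$ and the number of layers is unbounded. Their third open question asks for the complexity, under uniform preferences, of pair stability with $\alpha>1$, of individual stability with $\alpha<\ell/2$, and of the case of constantly many layers. We know of no earlier NP-hardness result for these problems under uniform preferences.

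When agents have their own lists, NP-hardness is known in many settings with several layers~\cite{CNS18,MO19}, with approval preferences in each layer~\cite{BBHK22}, and with intransitive preferences~\cite{FGK14,CJ18}. Reductions of this kind typically keep a gadget together by letting its members rank each other highly. Uniform preferences do not allow this. In a single layer, common rankings are known as master lists~\cite{IMS08}.

On the algorithmic side, Ra{\ss}mann and Schweitzer~\cite{RS26} recently gave a polynomial-time isomorphism test for tournaments of bounded VC dimension. Neuen~\cite{Neu26} extended this to tournaments that exclude any fixed subtournament. Our only new tractability statement is a short consequence of his theorem; our lower bounds do not depend on it.

\subsection{Our contributions}

Section~\ref{sec:defi} fixes the notation. In Section~\ref{sec:gap} we prove our main result, Theorem~\ref{thm:gap}:
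\begin{quote}
\emph{For every fixed $\ell\ge3$, it is NP-hard to distinguish uniform instances that have an $(\ell-1)$-layer pair stable matching from those that have no $2$-layer pair stable matching.}
\end{quote}
Since $\ell$-layer pair stability can be decided in polynomial time for uniform instances, and $1$-layer pair stability can always be achieved, no wider gap is hard unless $\mathrm P=\mathrm{NP}$.

In Section~\ref{sec:half} we examine individual stability under uniform preferences when $\ell$ is part of the input. For every fixed $\varepsilon>0$, the case $\alpha\ge(1/2+\varepsilon)\ell$ is solvable in polynomial time. For $\alpha=\ell/2$, the Exponential Time Hypothesis (ETH) excludes running time $2^{o(n\log n)}\cdot\ell^{O(1)}$. Thus, one step below the range of the quasi-polynomial algorithm of Chen et al., trying all $n!$ matchings is optimal up to a constant factor in the exponent.

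In Section~\ref{sec:dich} we derive, again for uniform preferences, a complexity dichotomy for all fixed $\ell$ and $\alpha$, and the best polynomial-time approximation factors for the largest achievable $\alpha$. Table~\ref{tab:results} summarizes the complexity results.

\begin{table}[t]
\caption{Complexity under uniform preferences. The columns ``before'' refer to Chen et al.~\cite{CNS18}; the bound marked~$^*$ is stated there for $\alpha\ge\ell/2+1$. Factors polynomial in $\ell$ are omitted, $\varepsilon>0$ is fixed, and GI stands for \textsc{Graph Isomorphism}.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & \multicolumn{2}{l}{pair stability} & \multicolumn{2}{l}{individual stability}\\
Parameters & before & here & before & here\\
\midrule
$\ell$ fixed\\
\quad $\alpha\in\{1,\ell\}$ & P & & P & \\
\quad $2\le\alpha\le\ell/2$ & open & NP-c [C.~\ref{cor:dich}] & open & NP-c [C.~\ref{cor:dich}]\\
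\quad $\ell/2<\alpha<\ell$ & open & NP-c [C.~\ref{cor:dich}] & $n^{O(\log n)}$\,$^*$ & P [P.~\ref{prop:poly}]\\[3pt]
$\ell$ part of the input\\
\quad $\alpha=\ell/2$ & & & GI-hard & $2^{\Theta(n\log n)}$ under ETH [T.~\ref{thm:eth}]\\
\quad $\alpha\ge(1/2+\varepsilon)\ell$ & & & $n^{O(\log n)}$\,$^*$ & P [P.~\ref{prop:poly}]\\
\bottomrule
\end{tabular}
\end{table}

%=====================================================================
\section{Definitions and Notations}\label{sec:defi}
%=====================================================================

We write $[t]=\{1,\dots,t\}$, and $[s,t]$ for the set of integers from $s$ to $t$.

A \emph{uniform instance} consists of disjoint sets $U$ and $W$ with $|U|=|W|=n$ and, for each layer $i\in[\ell]$, of a linear order on $U$ and a linear order on $W$. Both orders are denoted by $\succ_i$. The relation $v\succ_i v'$ means that all agents on the other side prefer $v$ to $v'$ in layer $i$. Two agents on opposite sides who have no partners would block every layer, so a \emph{matching} is always a bijection $M\colon U\to W$.

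\subsection{Pair stability and individual stability}

Every unmatched pair has the form $\{u,M(u')\}$ for distinct $u,u'\in U$. The set of layers that it blocks is
\[
B_M(u,u')=\{i\in[\ell]\mid u\succ_i u' \text{ and } M(u')\succ_i M(u)\}.
\]
For uniform instances, the definitions of Chen et al.~\cite{CNS18} take the following form.

\begin{definition}[pair stability]
A matching $M$ is \emph{$\alpha$-layer pair stable} if $|B_M(u,u')|\le\ell-\alpha$ for all distinct $u,u'\in U$.
\end{definition}

For an instance $I$ and a threshold $\alpha$, let $G_I$ be the digraph on $U$ that has an arc $(u,u')$ whenever $u\succ_i u'$ holds in at least $\ell-\alpha+1$ layers. Define $H_I$ on $W$ in the same way.

\begin{definition}[individual stability]\label{def:ind}
A matching $M$ \emph{reverses} an arc $(u,u')$ of $G_I$ if $(M(u'),M(u))$ is an arc of $H_I$. It is \emph{$\alpha$-layer individually stable} if it reverses no arc.
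\end{definition}

Both properties become stronger as $\alpha$ grows. They are related as follows. The first statement is from~\cite{CNS18}, and the second varies a counting argument given there.

\begin{proposition}\label{prop:rel}
Every $\alpha$-layer individually stable matching is $\alpha$-layer pair stable. For $\ell\ge2$, every $(\ell-1)$-layer pair stable matching is $\lfloor\ell/2\rfloor$-layer individually stable.
\end{proposition}

\begin{proof}
If $|B_M(u,u')|\ge\ell-\alpha+1$, then $(u,u')$ is an arc of $G_I$ and $M$ reverses it. Conversely, suppose that $M$ reverses an arc $(u,u')$ for $\alpha=\lfloor\ell/2\rfloor$. Then $B_M(u,u')$ is the intersection of two subsets of $[\ell]$ with at least $\lceil\ell/2\rceil+1$ elements each, so it has at least two elements.
\end{proof}

\subsection{Central computational problems}

Given an instance and a threshold $\alpha$, \PSM asks for an $\alpha$-layer pair stable matching or the answer that none exists. \ISM asks the same for individual stability. Statements about NP-completeness refer to the decision versions, which clearly belong to NP.

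%=====================================================================
\section{NP-Hardness for a Constant Number of Layers}\label{sec:gap}
%=====================================================================

Throughout this section, $\ell\ge3$ is fixed. The difficulty is that $2$-layer pair stability is a very weak requirement: it is violated only if the order of two agents is reversed in all layers, or in all but one. We must decode a solution from every matching with this property, while our intended matchings may let a pair block just one layer.

We proceed in three steps. First, we show how to restrict, approximately, who may be matched with whom. Second, we choose a source problem that tolerates this imprecision. Third, we encode that problem by translations of discrete tori.

\subsection{Simulating colors}

Let $\Gamma$ be an undirected graph and let $\dist$ be its shortest-path distance, which is infinite between different components. A \emph{$\Gamma$-colored instance} is a uniform instance together with a map $\chi\colon U\cup W\to V(\Gamma)$. A matching $M$ is \emph{$s$-local} if $\dist(\chi(u),\chi(M(u)))\le s$ for all $u\in U$.

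The example in Section~\ref{sec:intro} suggests how to enforce locality. A unanimously ranked set cannot be matched with a Condorcet cycle. Yet we can turn the one into the other by changing one layer at a time, and consecutive stages can be matched with each other. To make the obstruction robust, we use the standard lexicographic powers of a cycle, whose acyclic subsets are small (see~\cite{MSW11} for acyclic sets in majority tournaments).

\begin{lemma}\label{lem:colors}
For every fixed graph $\Gamma$, one can transform a $\Gamma$-colored instance $I$ in polynomial time into a uniform instance $I^*$, also with $\ell$ layers, such that the following holds.
\begin{enumerate}
\item[(i)] If $I$ has a $1$-local $(\ell-1)$-layer pair stable matching, then $I^*$ has an $(\ell-1)$-layer pair stable matching.
\item[(ii)] If $I^*$ has a $2$-layer pair stable matching, then $I$ has an $\ell$-local $2$-layer pair stable matching.
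\end{enumerate}
\end{lemma}

\begin{proof}
We first describe a transformation of $I$ into a colored instance $I'$ that takes care of one color $\gamma\in V(\Gamma)$. For each agent $v$, let
\[
h(v)=\min\{\ell,\dist(\gamma,\chi(v))\}.
\]
Call $(u,w)\in U\times W$ \emph{$\gamma$-forbidden} if $h(u)=0$ and $h(w)=\ell$. Let $t$ be the smallest positive integer with $n^2(\ell-1)^t<\ell^t$. Then $t\le2\ell\ln n+1$, so $\ell^t$ is polynomial in $n$.

For $i\in[0,\ell]$, let $\rhd_i$ be the lexicographic order on $\ZZ_\ell^t$ in which the digits are ranked $i,i+1,\dots,i+\ell-1$ (modulo $\ell$), from best to worst. Each digit $a$ is ranked above $a+1$ in all but one of the orders $\rhd_1,\dots,\rhd_\ell$.

In $I'$, each agent $v$ is replaced by the \emph{block} $\{v\}\times\ZZ_\ell^t$, whose members inherit the color of $v$. In layer $i$, members of different blocks are compared as the original agents are compared in $I$. The block of $v$ is ordered internally by $\rhd_i$ if $i\le h(v)$, and by $\rhd_0$ otherwise.

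\begin{claim}\label{cl:up}
If $I$ has a $1$-local $(\ell-1)$-layer pair stable matching $M$, then so does $I'$.
\end{claim}
\begin{claimproof}
Match $(u,s)$ with $(M(u),s)$. This matching is $1$-local. Two agents from the blocks of distinct $u,u'\in U$ give the set of blocked layers $B_M(u,u')$. Two agents from the block of the same $u$ can only give a layer in which the blocks of $u$ and $M(u)$ are ordered differently. Since $|h(u)-h(M(u))|\le1$, there is at most one such layer.
\end{claimproof}

We say that a matching $M'$ of $I'$ \emph{supports} $(u,w)$ if it matches some member of the block of $u$ with some member of the block of $w$.

\begin{claim}\label{cl:down}
If $M'$ is a $2$-layer pair stable matching of $I'$, then $I$ has a $2$-layer pair stable matching whose pairs are all supported by $M'$ and not $\gamma$-forbidden.
\end{claim}
\begin{claimproof}
Let $(u,w)$ be $\gamma$-forbidden, and let $X\subseteq\ZZ_\ell^t$ consist of the strings $s$ such that $(w,s)$ is matched into the block of $u$. Suppose that $|X|>(\ell-1)^t$. Then some node of the prefix tree of $X$ has $\ell$ children. Hence $X$ contains strings $s^a$, $a\in\ZZ_\ell$, that start with a common prefix followed by the digit $a$. The block of $u$ is ordered in the same way in all layers. Choose $a$ such that $(w,s^{a+1})$ has the best partner among these $\ell$ agents. Then $(w,s^a)$ prefers this partner to its own in every layer, and $(w,s^a)$ is ranked above $(w,s^{a+1})$ in $\ell-1$ layers. We have found a pair that blocks $\ell-1$ layers, a contradiction.

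Thus, at most $n^2(\ell-1)^t<\ell^t$ pairs of $M'$ lie between the blocks of $\gamma$-forbidden pairs. Consider the bipartite graph on $U\cup W$ whose edges are the supported pairs that are not $\gamma$-forbidden. For $Y\subseteq U$ with neighborhood $N(Y)$, counting the members of the blocks of $Y$ gives $|Y|\ell^t<|N(Y)|\ell^t+\ell^t$. So $|N(Y)|\ge|Y|$, and by Hall's theorem the graph has a perfect matching $M$.

For distinct $u,u'\in U$, choose members $\hat u,\hat u'$ of their blocks that $M'$ matches into the blocks of $M(u)$ and $M(u')$, respectively. Then $B_M(u,u')=B_{M'}(\hat u,\hat u')$. Hence $M$ is $2$-layer pair stable.
\end{claimproof}

Apply the transformation once for each color, one after another, and let $I^*$ be the final instance without its colors. We compose a constant number of polynomial-time transformations, so the total time is polynomial. Statement~(i) follows from Claim~\ref{cl:up}.

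For~(ii), apply Claim~\ref{cl:down} to the transformations in reverse order. Colors are inherited and only supported pairs are used. Therefore, once a combination of two colors is absent from the pairs of the current matching, it never returns. The resulting matching of $I$ has no $\gamma$-forbidden pair for any $\gamma$, and so it is $\ell$-local.
\end{proof}

\subsection{Monotone systems of equations}

Lemma~\ref{lem:colors} turns steps of length one into steps of length up to $\ell$. We therefore reduce from a problem that stays hard when $0/1$ values are relaxed to small integers.

We consider systems with variables $x_1,\dots,x_N$ and a numbered list of equations, in which repetitions are allowed. We identify an equation with its number. Equation $e$ has the form
\[
x_{e(1)}+\dots+x_{e(k)}=1,
\]
where $e(1),\dots,e(k)\in[N]$ are distinct, and $k$ is called the \emph{arity} of $e$. An integer solution is \emph{$\ell$-bounded} if $\sum_j|x_{e(j)}|\le\ell$ for every equation $e$.

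\begin{definition}[monotone systems]
A system, given with a partition of its equations into at most $2r$ \emph{classes}, is \emph{$r$-monotone} if
\begin{enumerate}
\item[(1)] all arities lie in $[3,r]$,
\item[(2)] every variable occurs in at least two equations, and
\item[(3)] any two equations $e<f$ of the same class have the same arity and satisfy $e(j)<f(j)$ for all $j$.
\end{enumerate}
\end{definition}

The next lemma uses a familiar encoding of \textsc{Label Cover} by linear equations, in the style of Arora et al.~\cite{ABSS97}; see also Dinur~\cite{Din02}. Condition~(3) resembles a queue layout~\cite{HR92}.

\begin{lemma}\label{lem:systems}
There is a constant $r=r(\ell)$ such that it is NP-hard to distinguish $r$-monotone systems that have a $0/1$ solution from those that have no $\ell$-bounded integer solution.
\end{lemma}

\begin{proof}
An instance of \textsc{Label Cover} is a bipartite graph with a map $\pi_{vv'}\colon[q]\to[q]$ for each edge $vv'$, where $v$ is the left endpoint. A labeling $\lambda$ of the vertices by elements of $[q]$ satisfies this edge if $\pi_{vv'}(\lambda(v))=\lambda(v')$. By the PCP theorem and parallel repetition~\cite{ALMSS98,Raz98}, for every $\eta>0$ there is a constant $q$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than an $\eta$ fraction. We take $\eta=1/(2\ell)$. We may assume $q\ge4$, since we can add labels that every map treats like label~$1$ and never outputs. Let $r=2q$.

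Introduce a variable $y_{v,s}$ for each vertex $v$ and each label $s$, and the equations
\begin{align*}
\sum_{s\in[q]}y_{v,s}&=1 &&\text{for each vertex }v,\\
\sum_{s\in\pi_{vv'}^{-1}(s')}y_{v,s}+\sum_{s\ne s'}y_{v',s}&=1&&\text{for each edge $vv'$ and each }s'\in[q].
\end{align*}
Their arities lie in $[3,r]$. A labeling that satisfies all edges gives a $0/1$ solution.

Conversely, take an $\ell$-bounded integer solution and let $\Lambda_v=\{s\mid y_{v,s}\ne0\}$. Then $1\le|\Lambda_v|\le\ell$. For an edge $vv'$, the equations imply $y_{v',s'}=\sum_{s\in\pi_{vv'}^{-1}(s')}y_{v,s}$, so each label in $\Lambda_{v'}$ has a preimage in $\Lambda_v$. If each vertex $v$ independently picks a uniformly random label from $\Lambda_v$, then each edge is satisfied with probability at least $1/\ell$. Hence some labeling satisfies more than an $\eta$ fraction of the edges.

It remains to make the system monotone. Suppose that it has $m$ equations, and fix an order of its variables. Replace each variable $y$ by variables $x_{g,y}$, $g\in[3m]$, and number the new variables in the lexicographic order of $(g,y)$. Add the \emph{copy equations}
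\[
x_{g,y}+x_{g+1,y}+x_{g+2,y}=1\qquad\text{for all $g\in[3m-2]$ and all $y$.}
\]
Ordered by $(g,y)$, they form one class. Write the $g$-th original equation in the variables $x_{3g,y}$. Ordered by $g$, the original equations of each arity form one further class. Finally, add a duplicate of every class. The result is $r$-monotone.

A $0/1$ solution of the old system extends to the new one: set $x_{g,y}$ to $y$, $1-y$, or $0$ if $g$ is congruent to $0$, $1$, or $2$ modulo $3$, respectively. Conversely, the copy equations force $x_{3,y}=x_{6,y}=\dots=x_{3m,y}$. So an $\ell$-bounded integer solution of the new system gives one of the old system.
\end{proof}

\subsection{From equations to colored instances}

We represent an equation of arity $k$ by agents on a $k$-dimensional discrete torus. Setting the $j$-th variable of the equation to $1$ corresponds to matching every agent with its neighbor in direction $j$. An arbitrary local matching need not look like this, but its \emph{average} displacements in the $k$ directions always add up to $1$.

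For each direction $j$ we reserve a region of the torus, called a core, in which all layers rank the agents by their $j$-th coordinate. Cores that belong to the same variable are interleaved in the rankings, and this forces them to move by a common integer. A core fills almost all of a cross-section of the torus, so this integer is close to the average displacement. Around a core, the layers switch to a default ranking one at a time.

\begin{lemma}\label{lem:torus}
For every fixed $r\ge3$ there are a graph $\Gamma$ and a polynomial-time transformation of $r$-monotone systems into $\Gamma$-colored instances with $\ell$ layers such that the following holds.
\begin{enumerate}
\item[(i)] If the system has a $0/1$ solution, then the instance has a $1$-local $(\ell-1)$-layer pair stable matching.
\item[(ii)] If the instance has an $\ell$-local $2$-layer pair stable matching, then the system has an $\ell$-bounded integer solution.
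\end{enumerate}
\end{lemma}

\begin{proof}
We use the constants
\[
D=10\ell^2,\qquad L=2\ell(2\ell+1),\qquad K=4\ell r^2(3D+L).
\]
Elements of $\ZZ_K$ are represented by $0,\dots,K-1$. Let $\one_j$ denote the $j$-th unit vector. We view $\ZZ_K^k$ as the graph with edges $\{p,p+\one_j\}$, and we write $d$ for its shortest-path distance. The graph $\Gamma$ is the disjoint union of one copy of $\ZZ_K^k$ for each triple consisting of an arity $k\in[3,r]$, a class number in $[2r]$, and a parity (even or odd).

\paragraph{Agents and colors.}
For an equation $e$ of arity $k$, let
\[
U_e=\Big\{(e,p)\Bigm| p\in\ZZ_K^k,\ \sum_jp_j\equiv0\Big\},\qquad
W_e=\Big\{(e,p)\Bigm| p\in\ZZ_K^k,\ \sum_jp_j\equiv1\Big\},
\]
where the congruences are modulo $K$. Both sets have $K^{k-1}$ elements. Let $U=\bigcup_eU_e$ and $W=\bigcup_eW_e$. We call $p$ the \emph{point} of the agent $(e,p)$. The \emph{parity} of $e$ is the parity of its position within its class. The color of $(e,p)$ is the vertex $p$ in the component of $\Gamma$ given by the arity, class, and parity of $e$.

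\paragraph{Cores and ports.}
Let $S=[D,D+L]$ and $T=[2D+L,K-D]$. For each arity $k$ and each $j\in[k]$, define the \emph{core}
\[
C_j=\{p\in\ZZ_K^k\mid p_j\in S\text{ and }p_{j'}\in T\text{ for all }j'\ne j\}.
\]
The arity will be clear from the context. A point $p$ is \emph{near} $C_j$ if $d(p,C_j)\le3\ell^2+2\ell$. Distinct cores are at distance at least $D>2(3\ell^2+2\ell)$, and all coordinates of a point in a core lie in $[D,K-D]$. This gives two properties.
\begin{enumerate}
\item[(P1)] Every point is near at most one core.
\item[(P2)] If a point is near a core, then all its coordinates lie in $[\ell,K-2]$.
\end{enumerate}
The \emph{port} $\tau_i(v)$ of an agent $v=(e,p)$ in layer $i$ is defined by
\[
\tau_i(v)=\begin{cases}
j&\text{if }v\in U\text{ and }d(p,C_j)\le3\ell i+1,\\
j&\text{if }v\in W\text{ and }d(p,C_j)\le3\ell i,\\
0&\text{if there is no such }j.
\end{cases}
\]
By (P1), this is well defined. The extra unit on the side $U$ will ensure that a single step from $U$ to $W$ can leave a nonzero port but cannot enter one.

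\paragraph{Preferences.}
For $p\in\ZZ_K^k$ and $i\in[\ell]$, let $\langle p\rangle_i\in\ZZ^k$ be obtained by representing each coordinate of $p$ in $[i,i+K-1]$. The \emph{key} of $v=(e,p)$ in layer $i$ is
\[
\kappa_i(v)=\begin{cases}
\big(e(j),\,p_j,\,e,\,\langle p\rangle_i\big)&\text{if }\tau_i(v)=j\ne0,\\
\big(0,\,0,\,e,\,\langle p\rangle_i\big)&\text{if }\tau_i(v)=0.
\end{cases}
\]
Keys, including their last entries, are compared lexicographically. Distinct agents have distinct keys. On each side, let $v\succ_iv'$ if and only if $\kappa_i(v)>\kappa_i(v')$. There are constantly many agents per equation, so the construction takes polynomial time.

\begin{claim}\label{cl:ports}
Let $v=(e,p)$ and $v'=(f,p')$ be agents on the same side, where $e<f$ belong to the same class.
\begin{enumerate}
\item[(a)] If $p=p'$, then $v'\succ_iv$ in all layers.
\item[(b)] If $v,v'\in W$ and $d(p,p')\le2\ell$, then $v'\succ_iv$ in at least $\ell-1$ layers.
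\end{enumerate}
\end{claim}
\begin{claimproof}
If $\tau_i(v)=\tau_i(v')$, then $v'\succ_iv$. Indeed, for a port $j\ne0$ we have $e(j)<f(j)$, and for port $0$ we use $e<f$. This proves~(a).

For~(b), suppose that the ports differ in layer $i$. Then for some $j$, one of $d(p,C_j)$ and $d(p',C_j)$ is at most $3\ell i$ and the other is larger than $3\ell i$. These distances differ by at most $2\ell$, so both points are near $C_j$. By (P1), $j$ does not depend on $i$. At most one multiple of $3\ell$ lies between the two distances, so there is at most one such layer.
\end{claimproof}

\paragraph{Proof of (i).}
Let $x$ be a $0/1$ solution, and let $a(e)$ be the unique position with $x_{e(a(e))}=1$. Define
\[
M(e,p)=(e,p+\one_{a(e)}).
\]
This is a $1$-local matching. Put $x_0=0$ and consider the map
\[
\sigma(b,c,e,z)=(b,\ c+x_b,\ e,\ z+\one_{a(e)}).
\]
The amount added to an entry depends only on earlier entries. Hence $\sigma$ is strictly increasing in the lexicographic order.

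\begin{claim}\label{cl:drop}
For each $u\in U$ we have $\kappa_i(M(u))\le\sigma(\kappa_i(u))$ in every layer $i$, and the inequality is strict in at most one layer.
\end{claim}
\begin{claimproof}
Let $u=(e,p)$ and $a=a(e)$. We distinguish three cases.

\emph{Case 1: $\tau_i(M(u))=j\ne0$.} Then $d(p,C_j)\le3\ell i+1$, so $\tau_i(u)=j$. By (P2), adding $\one_a$ causes no wrap-around in $p$ or in $\langle p\rangle_i$. The $j$-th coordinate grows by $1$ if $j=a$ and by $0$ otherwise; that is, it grows by $x_{e(j)}$. So equality holds.

\emph{Case 2: $\tau_i(M(u))=0$ and $\tau_i(u)=j\ne0$.} The first entry of the key drops from $e(j)$ to $0$, so strict inequality holds. In this case $d(p,C_j)\in\{3\ell i,3\ell i+1\}$.

\emph{Case 3: $\tau_i(M(u))=\tau_i(u)=0$.} We have $\langle p+\one_a\rangle_i=\langle p\rangle_i+\one_a$ unless $p_a=i-1$. In the exceptional case, the $a$-th coordinate of the left-hand side is smaller by $K$. So the inequality holds, and it is strict only if $p_a=i-1$.

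If $p$ is near a core, then Case~2 occurs in at most one layer by (P1), and Case~3 is never strict by (P2). Otherwise, Case~2 does not occur, and Case~3 is strict in at most one layer.
\end{claimproof}

Now let $i\in B_M(u,u')$. Then
\[
\kappa_i(M(u))<\kappa_i(M(u'))\le\sigma(\kappa_i(u'))<\sigma(\kappa_i(u)).
\]
By Claim~\ref{cl:drop}, at most one layer $i$ has this property. Thus $M$ is $(\ell-1)$-layer pair stable.

\paragraph{Proof of (ii).}
Let $M$ be an $\ell$-local $2$-layer pair stable matching.

\begin{claim}\label{cl:own}
For every equation $e$ we have $M(U_e)=W_e$.
\end{claim}
\begin{claimproof}
By locality, partners belong to equations of the same class and parity. Suppose that some $u=(e,p)$ is matched into $W_f$ with $f<e$, and choose such a $u$ with $e$ as small as possible. Since $e$ and $f$ have the same parity, their class contains an equation $e'$ with $f<e'<e$. Let $u'=(e',p)$. By the choice of $e$, we have $M(u')\in W_{f'}$ for some $f'\ge e'>f$ in the same class.

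By Claim~\ref{cl:ports}(a), $u\succ_iu'$ in all layers. The points of $M(u)$ and $M(u')$ are both within distance $\ell$ of $p$. So, by Claim~\ref{cl:ports}(b), $M(u')\succ_iM(u)$ in at least $\ell-1$ layers. Hence $|B_M(u,u')|\ge\ell-1$, a contradiction.

Thus $M$ never decreases the equation number. The sum of the equation numbers over $U$ equals that over $W$, so $M$ never increases it either.
\end{claimproof}

By Claim~\ref{cl:own} and locality, each $u=(e,p)\in U$ has a \emph{displacement} $\delta(u)\in\ZZ^k$ with
\[
M(u)=(e,p+\delta(u))\qquad\text{and}\qquad\sum_j|\delta_j(u)|\le\ell.
\]
Since $K>2\ell$, the displacement is unique, and $\sum_j\delta_j(u)\equiv1\pmod K$ implies $\sum_j\delta_j(u)=1$. Let $\mu_{e,j}$ be the average of $\delta_j(u)$ over all $u\in U_e$. Then
\begin{equation}\label{eq:avg}
\sum_j\mu_{e,j}=1\qquad\text{and}\qquad\sum_j|\mu_{e,j}|\le\ell .
\end{equation}

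For a fixed equation $e$ of arity $k$ and a fixed direction $j$, \emph{slice} $c$ consists of the agents $(e,p)\in U_e$ with $p_j=c$. It has $K^{k-2}$ agents. Since $k\ge3$, exactly $K^{k-3}$ of them have a prescribed value in a prescribed further coordinate. Fewer than $3D+L$ residues lie outside $T$. Hence, for $c\in S$, the number of agents of slice $c$ whose point is not in $C_j$ is at most
\begin{equation}\label{eq:miss}
r(3D+L)K^{k-3}=\frac{K^{k-2}}{4\ell r}.
\end{equation}
We denote the set of the remaining agents of the slice by $A_{e,j}(c)$. In particular, this set is nonempty.

\begin{claim}\label{cl:window}
Let $e<f$ and $e(j)=f(j')$. Then there are an integer $z\in[-\ell,\ell]$ and an interval $R\subseteq S$ of $2\ell$ integers such that, for all $c\in R$, we have $\delta_j=z$ on $A_{e,j}(c)$ and $\delta_{j'}=z$ on $A_{f,j'}(c)$.
\end{claim}
\begin{claimproof}
Let $b=e(j)$ and $c,c+1\in S$. Take any $u\in A_{e,j}(c)$, $u'\in A_{f,j'}(c)$, and $u''\in A_{e,j}(c+1)$. In all layers, their keys start with
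\[
(b,c,e),\qquad(b,c,f),\qquad(b,c+1,e),
\]
so $u''\succ_iu'\succ_iu$ for all $i$. Their partners are within distance $\ell$ of the respective cores, and hence keep the same ports in all layers. So in all layers the keys of the partners start with
\[
(b,\,c+\delta_j(u),\,e),\qquad(b,\,c+\delta_{j'}(u'),\,f),\qquad(b,\,c+1+\delta_j(u''),\,e).
\]
If $\delta_j(u)>\delta_{j'}(u')$, then $B_M(u',u)=[\ell]$. If $\delta_{j'}(u')>\delta_j(u'')$, then $B_M(u'',u')=[\ell]$, where we use $f>e$ in case the second entries are equal. Therefore
\[
\delta_j(u)\le\delta_{j'}(u')\le\delta_j(u'').
\]
Let $s(c)$ be the minimum of $\delta_j$ on $A_{e,j}(c)$. We have shown that $s\colon S\to[-\ell,\ell]$ is nondecreasing, and that all values of $\delta_j$ on $A_{e,j}(c)$ and of $\delta_{j'}$ on $A_{f,j'}(c)$ lie between $s(c)$ and $s(c+1)$. Among the $2\ell+2$ values $s(D),s(D+2\ell),\dots,s(D+L)$, two consecutive ones must be equal, say $s(c_0)=s(c_0+2\ell)=z$. Take $R=[c_0,c_0+2\ell-1]$.
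\end{claimproof}

\begin{claim}\label{cl:flux}
Let $R=[c_0,c_0+2\ell-1]\subseteq S$. If $\delta_j=z$ on $A_{e,j}(c)$ for all $c\in R$, then $|\mu_{e,j}-z|\le1/(2r)$.
\end{claim}
\begin{claimproof}
Let each $u=(e,p)\in U_e$ walk along the cycle $\ZZ_K$, starting at $p_j$ and making $|\delta_j(u)|$ steps in the direction given by the sign of $\delta_j(u)$. The \emph{flow} on an edge from $c$ to $c+1$ is the number of forward traversals minus the number of backward traversals. By Claim~\ref{cl:own}, each residue is the start of $K^{k-2}$ walks and the end of $K^{k-2}$ walks. Hence all $K$ edges carry the same flow. The flows add up to $\sum_u\delta_j(u)=K^{k-1}\mu_{e,j}$, so each of them equals $K^{k-2}\mu_{e,j}$.

Consider the edge from $c_0+\ell-1$ to $c_0+\ell$. Walks have length at most $\ell$, so only agents from the slices $c\in R$ can traverse it. If all these agents had $\delta_j=z$, then its flow would be $K^{k-2}z$. An agent that starts below the edge contributes $0$ or $1$, and an agent that starts above it contributes $0$ or $-1$. Thus, each agent with $\delta_j\ne z$ changes the flow by at most one. By~\eqref{eq:miss}, the $2\ell$ slices contain at most $K^{k-2}/(2r)$ such agents.
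\end{claimproof}

Every variable occurs in at least two equations, and at most once in each. By Claims~\ref{cl:window} and~\ref{cl:flux}, the averages that belong to any two of its occurrences are within $1/(2r)<1/2$ of a common integer. So they all have the same nearest integer, and we assign this integer to the variable. Then $|x_{e(j)}-\mu_{e,j}|\le1/(2r)$ for all $e$ and $j$. Since all arities are at most $r$, we obtain from~\eqref{eq:avg} that
\[
\Big|\sum_jx_{e(j)}-1\Big|\le\frac12\qquad\text{and}\qquad\sum_j|x_{e(j)}|\le\ell+\frac12 .
\]
Both sums are integers. Hence $x$ is an $\ell$-bounded integer solution.
\end{proof}

\subsection{The gap theorem}

Combining the three lemmas yields our main result.

\begin{theorem}\label{thm:gap}
For every fixed $\ell\ge3$, it is NP-hard to distinguish uniform instances with $\ell$ layers that have an $(\ell-1)$-layer pair stable matching from those that have no $2$-layer pair stable matching.
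\end{theorem}

\begin{proof}
Take $r$ from Lemma~\ref{lem:systems} and $\Gamma$ from Lemma~\ref{lem:torus}. Both depend only on $\ell$. Given an $r$-monotone system, apply Lemma~\ref{lem:torus} and then Lemma~\ref{lem:colors}. This takes polynomial time. If the system has a $0/1$ solution, then, by the statements~(i) of these lemmas, the resulting instance has an $(\ell-1)$-layer pair stable matching. If the instance has a $2$-layer pair stable matching, then, by the statements~(ii), the system has an $\ell$-bounded integer solution.
\end{proof}

%=====================================================================
\section{Individual Stability with \texorpdfstring{$\alpha\ge\ell/2$}{alpha at least l/2}}\label{sec:half}
%=====================================================================

In this section, the number of layers is part of the input.

\subsection{Algorithm for \texorpdfstring{$\alpha\ge(1/2+\varepsilon)\ell$}{thresholds above l/2}}

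We combine the reduction of Chen et al.~\cite{CNS18} to \textsc{Tournament Isomorphism} with the following result of Neuen~\cite[Theorems~1.1 and~4.3]{Neu26}. For every fixed tournament $F$, there is a polynomial-time algorithm that, given two tournaments with no subtournament isomorphic to $F$, finds an isomorphism between them or reports that none exists.

\begin{proposition}\label{prop:poly}
For every fixed $\varepsilon>0$, \ISM with uniform preferences and $\alpha\ge(1/2+\varepsilon)\ell$ is solvable in polynomial time.
\end{proposition}

\begin{proof}
Since $2(\ell-\alpha)<\ell$, any two vertices of $G_I$ are joined by at least one arc, and the same holds in $H_I$. If one of the digraphs contains two opposite arcs, then every matching reverses an arc. Otherwise, both are tournaments, and the $\alpha$-layer individually stable matchings are exactly the isomorphisms from $G_I$ to $H_I$. Moreover, each arc then agrees with at least $\alpha$ layers, because the opposite arc is absent.

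As observed by Erd\H{o}s and Moon~\cite{EM65}, there is a tournament $F$ such that every linear order agrees with less than a $1/2+\varepsilon$ fraction of its arcs. Indeed, by Hoeffding's inequality, a random tournament on $k$ vertices fails to have this property with probability at most $k!\exp(-2\varepsilon^2\binom k2)$, which is below $1$ for large $k$. If $G_I$ or $H_I$ contained a copy of $F$, then, by averaging, some layer would agree with at least an $\alpha/\ell\ge 1/2+\varepsilon$ fraction of the arcs of that copy. So neither contains $F$, and Neuen's algorithm applies.
\end{proof}

\subsection{A tight lower bound for \texorpdfstring{$\alpha=\ell/2$}{alpha = l/2}}

Cygan et al.~\cite{CFGKMPS17} proved that, unless the ETH fails, no $2^{o(\nu\log\nu)}$-time algorithm decides whether a graph $P$ is isomorphic to a subgraph of a $\nu$-vertex graph $Q$. We reduce from this problem, using only $O(\nu)$ agents. The first two special vertices below play the roles of the ``prime'' and the ``deputy'' in the \textsc{Graph Isomorphism} reduction of Chen et al.~\cite{CNS18}.

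\begin{theorem}\label{thm:eth}
Unless the ETH fails, \ISM with uniform preferences and $\alpha=\ell/2$ cannot be solved in $2^{o(n\log n)}\cdot\ell^{O(1)}$ time.
\end{theorem}

\begin{proof}
By adding isolated vertices to $P$, we may assume that $P$ and $Q$ have the same vertex set $V\ne\emptyset$. We construct digraphs $G$ and $H$ whose vertices carry the same names. Each has four special vertices $s,d_0,d_1,d_2$ and three copies $V^j=\{v^j\mid v\in V\}$, $j\in[3]$, of $V$. Both contain the following arcs, where an arrow involving a set stands for all arcs in that direction:
\begin{gather*}
d_0\to\{s,d_1,d_2\},\qquad s\to\{d_1,d_2\}\cup V^1\cup V^2\cup V^3,\qquad V^1\cup V^2\cup V^3\to d_0,\\
d_1\to d_2,\qquad V^3\to d_1\to V^1\cup V^2,\qquad V^1\to d_2\to V^2\cup V^3 .
\end{gather*}
In addition,
\begin{itemize}
\item[--] $G$ has the arcs $(v^1,v^2)$ and $(v^2,v^3)$ for all $v\in V$, and the arc $(v^1,y^3)$ whenever $v$ and $y$ are adjacent in $P$;
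\item[--] $H$ has the arcs $(y^2,v^1)$ and $(y^3,v^2)$ for all distinct $v,y\in V$, and the arc $(y^3,v^1)$ whenever $v$ and $y$ are distinct and not adjacent in $Q$.
\end{itemize}
Neither digraph contains two opposite arcs. We show that some bijection $M$ from $G$ to $H$ reverses no arc if and only if $P$ is isomorphic to a subgraph of $Q$.

For the ``if'' direction, let $\varphi$ be a permutation of $V$ that maps the edges of $P$ to edges of $Q$. Fix the special vertices and map $v^j$ to $\varphi(v)^j$. The common arcs are preserved, and by construction no additional arc is reversed.

For the ``only if'' direction, note that in $G$ the vertex $s$ has arcs to all other vertices but one. So $M(s)$ has in-degree at most one in $H$, and $s$ is the only such vertex. Next, each special vertex is adjacent to all other vertices in both digraphs. Hence, if $M$ fixes it, then $M$ preserves its out-neighborhood and its in-neighborhood. Applied to $s$, this gives $M(d_0)=d_0$. Applied to $d_0$, it shows that $M$ preserves $\{d_1,d_2\}$, and the arc $(d_1,d_2)$ prevents a swap. Applied to $d_1$ and $d_2$, it shows that $M$ preserves each $V^j$. Since no arc $(v^1,v^2)$ or $(v^2,v^3)$ is reversed, $M$ induces the same permutation $\varphi$ on all three copies. Since no arc $(v^1,y^3)$ is reversed, $\varphi$ maps the edges of $P$ to edges of $Q$.

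Finally, we realize $G$ and $H$ by McGarvey's construction~\cite{McG53}. Let $m$ be the larger of their numbers of arcs. For each arc $(a,b)$, create one list that starts with $a\succ b$ and one that ends with $a\succ b$, ordering the remaining vertices oppositely in the two lists. Add pairs of mutually reverse lists until each side has $\ell=2m$ lists. Then each arc agrees with $m+1$ layers, and each nonadjacent pair is split evenly. For $\alpha=m$ we obtain $G_I=G$ and $H_I=H$. As $n=3|V|+4$ and $\ell=O(|V|^2)$, the theorem follows.
\end{proof}

%=====================================================================
\section{Complexity Dichotomy and Approximation}\label{sec:dich}
%=====================================================================

We can now classify every fixed choice of the parameters.

\begin{corollary}\label{cor:dich}
Fix $\ell$ and $\alpha\in[\ell]$, and assume uniform preferences.
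\begin{enumerate}
\item[(1)] \PSM is NP-complete if $2\le\alpha\le\ell-1$, and solvable in polynomial time otherwise.
\item[(2)] \ISM is NP-complete if $2\le\alpha\le\ell/2$, and solvable in polynomial time otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
An $(\ell-1)$-layer pair stable matching is $\alpha$-layer pair stable for all $\alpha\le\ell-1$. By Proposition~\ref{prop:rel}, it is also $\alpha$-layer individually stable for all $\alpha\le\ell/2$. Conversely, for $\alpha\ge2$, each of the two properties implies $2$-layer pair stability. So both hardness statements follow from Theorem~\ref{thm:gap}.

Let $M_1$ pair the agents of equal rank in layer~$1$. It is the only matching that is stable in that layer. As shown in~\cite{CNS18}, such a matching solves both problems for $\alpha=1$. It is also the only candidate for $\ell$-layer pair stability. Individual stability with $\alpha>\ell/2$ is covered by Proposition~\ref{prop:poly} with $\varepsilon=1/(2\ell)$.
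\end{proof}

One may also ask for a matching that is stable for as large a threshold as possible. A \emph{factor-$\rho$ approximation} returns a matching that is stable for some threshold of at least $\alpha^*/\rho$, where $\alpha^*$ is the largest achievable threshold.

\begin{corollary}\label{cor:approx}
Assume $\mathrm P\ne\mathrm{NP}$ and fix $\ell\ge3$. Under uniform preferences, the best approximation factor achievable in polynomial time is exactly $\ell-1$ for pair stability and exactly $\lfloor\ell/2\rfloor$ for individual stability.
\end{corollary}

\begin{proof}
Trying all thresholds that are tractable by Corollary~\ref{cor:dich} and returning the best matching found achieves these factors. For individual stability with $\ell=3$, this algorithm is exact. In all other cases, an algorithm with a smaller factor would return a $2$-layer pair stable matching whenever an $(\ell-1)$-layer pair stable matching exists; for individual stability, use Proposition~\ref{prop:rel}. This contradicts Theorem~\ref{thm:gap}.
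\end{proof}

%=====================================================================
\section{Open Problems and Conclusions}
%=====================================================================

For a fixed number of layers, the limits of what uniform preferences offer are now known. They make individual stability tractable for thresholds above $\ell/2$. For pair stability, even the promise that threshold $\ell-1$ is achievable does not let a polynomial-time algorithm reach threshold $2$, unless $\mathrm P=\mathrm{NP}$. Our results leave the following questions open.
\begin{enumerate}
\item[(1)] The degree of the polynomial in Lemma~\ref{lem:colors} is very large, so Theorem~\ref{thm:gap} gives no tight running-time bound. For fixed $\ell$ and uniform preferences, can the NP-hard cases be solved in $2^{O(n)}$ time?
\item[(2)] How fast may $\ell$ grow with $n$ before the gap between $\ell-1$ and $1$ ceases to be NP-hard?
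\item[(3)] When $\ell$ is unbounded and $\alpha$ exceeds $\ell/2$ by only $o(\ell)$, Proposition~\ref{prop:poly} gives no polynomial bound. What is the complexity of individual stability under uniform preferences in this range?
\end{enumerate}

\end{document}
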